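# DP-Sieve: Differentially Private and Federated Feature Selection for Ultra-High-Dimensional Data via Clipped Leverage Score Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Leverage score sampling reduces a data matrix to a few interpretable features, and it has been proposed as the first step of federated single-cell analysis. However, the selected features can reveal individual records, and the usual remedy of perturbing the covariance matrix has error growing as $\sqrt d$ in the number of features $d$.

We propose DP-Sieve, an $(\varepsilon,\delta)$-differentially private algorithm for column subset selection whose error does not depend on $d$. Suppose the matrix has at most $n$ rows, each of norm at most one, and $\delta\le 1/n$. With probability $0.9$, DP-Sieve selects $O(k\alpha^{-2}\log n)$ columns whose span has Frobenius error at most $1+\alpha$ times the best rank-$k$ error, plus $\eta$, where
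$$\eta^2=O\big(k\log(1/\delta)\log\log(1/\delta)/\varepsilon\big).$$
For rescaled binary data, $O(k/\alpha)$ columns suffice. For large $n$ and $d$, the bound on $\eta^2$ is optimal up to the $\log\log$ factor. We also give a one-round protocol for $N$ clients with no trusted server. Each client sends $\tilde O(k^2/\alpha^2)$ numbers, and $\eta^2=\tilde O(k^{3/2}\sqrt{N\log(1/\delta)}/\varepsilon)$, where $\tilde O$ hides powers of $\log(nd)$.

## 1 Introduction

Single-cell chromatin accessibility assays measure $10^5$ to $10^7$ genomic regions in each cell. The data are sensitive and are spread over many institutions. Analysts want a short panel of actual regions, because regions have a biological meaning that random projections lack. FL-Sailer (Zhang et al., 2026) builds such a panel by averaging the clients' leverage scores, and then trains a variational autoencoder (VAE) on it. Its authors point to the absence of an efficient, privacy-preserving importance sampler for distributed data of this size. Their method keeps raw profiles local, but they make no claim of differential privacy.

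A formal guarantee faces **three obstacles**. Leverage scores favor rare features, so the panel itself can expose a single cell. Adding noise to the covariance matrix costs a factor of $\sqrt d$. Finally, the scores of the pooled data are not determined by the scores at each site.

We show that private feature selection can avoid all three. Throughout, rows have norm at most one, $\delta\le1/n$, and $\Lambda=\log(1/\delta)$. Our contributions are:

- **Private column subset selection with dimension-free error.** With a trusted curator, DP-Sieve attains relative error $1+\alpha$ with squared additive error $O(k\Lambda\log\Lambda/\varepsilon)$, using $O(k\alpha^{-2}\log n)$ features (Theorem 5.1). It needs no assumption on rank, spectral gap, coherence or sparsity. For rescaled binary data, $O(k/\alpha)$ features suffice (Theorem 5.2).

- **A nearly matching lower bound.** For large $n$ and $d$, every private selector has squared additive error $\Omega(k\Lambda/\varepsilon)$ (Theorem 5.3).

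- **One panel for all encoders.** The panel of Theorem 5.1 approximately preserves, up to a common offset, the squared reconstruction loss of every autoencoder with an optimally fitted linear output layer on $k$ hidden units (Corollary 5.4).

- **A one-round federated protocol.** Each client's message is private on its own. Message size and error depend on $d$ only through logarithms. The squared additive error grows by a factor of $\tilde O(\sqrt{Nk})$ (Theorem 6.1).

Section 2 discusses earlier work and Section 3 states the problem. Section 4 develops the sampler, Section 5 gives the end-to-end guarantees, and Section 6 treats the federated setting. Complete proofs are in the appendices. The results are theoretical, and we have not optimized constants.

## 2 Related Work

### 2.1 The Non-Private Paradigm: Column Subset Selection

Without privacy, $\Theta(k/\alpha)$ columns are necessary and sufficient for relative error $1+\alpha$ (Deshpande and Vempala, 2006; Guruswami and Sinop, 2012; Boutsidis et al., 2014). Sampling $O(k\alpha^{-2}\log k)$ columns by ridge leverage scores preserves the cost of every rank-$k$ projection (Cohen et al., 2015; 2017).

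We borrow the pattern of keeping heavy items and subsampling the rest from graph sparsification (Koutis, 2014; Kapralov et al., 2014). Recovering importance samples from a CountSketch follows Kapralov et al. (2014), Mahabadi et al. (2020), and Munteanu and Omlor (2024).

### 2.2 The Private Frontier: Subspaces and Selection

In our privacy model, Dwork et al. (2014) release a rank-$k$ subspace with additive loss $\tilde O(k\sqrt d/\varepsilon)$ in squared error, and show that this is nearly optimal for purely additive guarantees. Singhal and Steinke (2021) remove the dependence on $d$ for data very close to a subspace. Kumar et al. (2026) make it logarithmic for PCA when both the covariance and its top eigenvector are sparse. The federated private PCA of Koskela et al. (2026) has communication linear in $d$. Private top-$k$ selection (Bafna and Ullman, 2017) ranks columns one at a time and gives no reconstruction guarantee.

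Noisy thresholds that avoid dependence on the domain size are standard (Gopi et al., 2020). The idea of using noise with doubly exponential tails comes from Bun et al. (2018); see also Dagan and Kur (2022).

### 2.3 Methodological Gaps: Dimension, Sensitivity, and Aggregation

**The Dimension Gap.** A subspace of $\mathbb R^d$ has about $kd$ parameters, whereas a panel is a short list of indices and weights. We know of no earlier private algorithm that exploits this to get relative-error column selection for arbitrary matrices without polynomial dependence on $d$.

**The Sensitivity Gap.** One new cell can raise a leverage score from $0$ to $1$. Ridge regularization limits the absolute change but not the ratio, and privacy depends on the ratio.

**The Aggregation Gap.** Let one client hold copies of the all-ones profile, and another hold copies of that profile with region 1 closed. Region 1 has pooled leverage score $1$, but its averaged local score is at most $1/d$.

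## 3 Overview and Problem Setup

### 3.1 Problem Formulation and Notation

The matrix $A$ has rows $x_i\in\mathbb R^d$ (cells) with $\|x_i\|_2\le1$, and columns $a_j$ (features). There is a public upper bound $n\ge10$ on the number of rows. We assume throughout that
$$0<\varepsilon<1,\qquad 0<\delta\le 1/n,\qquad 1\le k\le d,\qquad 1/n\le\alpha\le1 .$$

We write $\|\cdot\|$ for the Euclidean or spectral norm. Let $\Delta_k(M)$ be the Frobenius distance from $M$ to the matrices of rank at most $k$, and put $\Delta_k=\Delta_k(A)$. Let $P_S$ project onto the span of the original columns $\{a_j:j\in S\}$. The letter $C$ denotes large absolute constants. Running times are in the real-arithmetic model.

A mechanism $\mathcal M$ is *$(\varepsilon,\delta)$-private* if $\mathbb P[\mathcal M(A)\in O]\le e^\varepsilon\,\mathbb P[\mathcal M(A')\in O]+\delta$ for every event $O$, whenever $A$ and $A'$ differ by adding or removing one row. We use the Laplace and Gaussian mechanisms, composition and group privacy as in Dwork and Roth (2014).

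### 3.2 Centralized task and objective

Let $\operatorname{clip}_c$ truncate each entry to $[-c,c]$, and fix $R=(256\log n)^{-1/2}$. A *panel* is a set $S\subseteq[d]$ with an integer level $\tau_j\ge0$ for each $j\in S$. Its sketch $\tilde A$ has columns
$$\tilde a_j=\begin{cases}a_j,&\tau_j=0,\\ \operatorname{clip}_{\sqrt2R}\big(2^{\tau_j/2}a_j\big),&\tau_j\ge1.\end{cases}$$
Only the panel is released. Anyone who holds a cell can then compute its row of $\tilde A$.

**Definition 3.1 (Faithful Panel).** A panel is *$(k,\alpha,\eta)$-faithful* if
$$\|A-P_SA\|_F\le(1+\alpha)\Delta_k+\eta \tag{F1}$$
and, for every unit vector $z$,
$$\big|\,\|\tilde A^\top z\|-\|A^\top z\|\,\big|\le\alpha\|A^\top z\|+(\alpha\Delta_k+\eta)/\sqrt k. \tag{F2}$$

Condition (F1) is column subset selection. Condition (F2) is a subspace embedding with an additive term, so it remains meaningful when $A$ has full rank.

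### 3.3 Federated task and assumptions

In the federated setting, the rows are divided arbitrarily among $N$ clients who share public randomness. Each client sends one message to a server, which outputs a panel. Each message must be $(\varepsilon,\delta)$-private with respect to that client's rows, for every value of the public randomness.

The unit of privacy is one row. Protecting a donor who contributes many cells requires group privacy.

## 4 Enabling Private Leverage Score Sampling: Theoretical Foundations

**Overview.** We replace sampling by a sequence of threshold tests on clipped columns. Section 4.1 shows that clipping changes few entries of a column with a small score. Section 4.2 gives the algorithm. Section 4.3 shows that every valid test is accurate, and that one particular test is private.

### 4.1 Clipped Scores for Bounded Sensitivity

Fix a ridge parameter $\lambda>0$ and an accuracy $\beta\in(0,1/2]$. Define
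$$m=\beta^2\lambda,\qquad \theta=\beta^2R^2/6,\qquad H=AA^\top+\lambda I,$$
$$q(b)=b^\top H^{-1}b=\min_y\ \|y\|^2+\|b-Ay\|^2/\lambda .$$
The ridge leverage scores are $\ell_j=q(a_j)$. They satisfy $\sum_j\ell_j=\operatorname{tr}(AA^\top H^{-1})\le k+\Delta_k^2/\lambda$. The *clipped score* of feature $j$ at level $t$ is
$$g_{j,t}=q(b_{j,t}),\qquad b_{j,t}=\operatorname{clip}_R\big(2^{t/2}a_j\big).$$

**Lemma 4.1 (Clipping and Leverage).** For every vector $b$:

1. If $q(b)\le R^2$, then $q(\operatorname{clip}_Rb)\le q(b)$.
2. If $q(b)\le3\theta$, then at most $m$ entries of $b$ have absolute value at least $R$.

### 4.2 Algorithm Overview

> **Algorithm 1: Sieve$(\lambda,\beta)$**
>
> 1. Draw independent heights $h_j$ with $\mathbb P[h_j\ge t]=2^{-t}$ for $t=0,1,\dots$
> 2. For $t=0,1,\dots$, test every feature $j$ that has $h_j\ge t$ and is not yet selected. If the answer is yes, add $j$ to $S$ and set $\tau_j=t$.
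> 3. Return the panel.

A test is *valid* if it has two properties:

- It answers no when $g_{j,t}<\theta$ and yes when $g_{j,t}>3\theta$.
- Its answers at level $t$ depend only on the data, the values $\min(h_{j'},t)$ for $j'\in[d]$, and randomness independent of the heights.

DP-Sieve uses the following valid test. When $\theta\le g_{j,t}\le3\theta$, it answers yes exactly if
$$g_{j,t}+\theta\,Y_{j,t}/\kappa\ge2\theta,\qquad\kappa=\log(8\Lambda). \tag{1}$$
The $Y_{j,t}$ are independent, with density proportional to $e^{-\cosh y}$.

### 4.3 Accuracy and Privacy of the Sieve

**Theorem 4.2 (Accuracy under Any Valid Test).** Let $\lambda\ge\Delta_k^2/k$ and $n^{-4}\le\beta\le1/2$. With probability at least $0.96$, all of the following hold:

1. $|S|\le200k/\theta$, and every row of $\tilde A$ has squared norm at most $2$.
2. $\big|\|\tilde A^\top z\|-\|A^\top z\|\big|\le\beta\|A^\top z\|+5\sqrt m$ for every unit vector $z$.
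3. $\|A-P_SA\|_F\le\Delta_k+128\sqrt{km}$.
4. $\Delta_k(\tilde A)^2\le650k\lambda$.

**Theorem 4.3 (Dimension-Free Privacy).** Algorithm 1 with test (1) is $(\varepsilon,\delta)$-private whenever $m\ge C\Lambda\log\Lambda/\varepsilon$.

The privacy condition involves neither $d$ nor the number of selected features. The reason is that, with high probability, one cell's total influence is that of only $O(\Lambda)$ tests, however many are run. The proofs are in Appendices A and B.

## 5 End-to-End Guarantees

**Overview.** We combine the two theorems, reduce the panel size for binary data, and show that the additive error is nearly optimal. We then apply the result to autoencoders. The proofs are in Appendix C.

### 5.1 Private Column Subset Selection

**Theorem 5.1 (DP-Sieve, Main Result).** There is an $(\varepsilon,\delta)$-private algorithm, running in expected polynomial time, with the following guarantee. For every $A$ as in Section 3.1, with probability at least $0.9$ it returns a $(k,\alpha,\eta)$-faithful panel with
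$$|S|=O\!\left(\frac{k\log n}{\alpha^2}\right),\qquad \eta^2=O\!\left(\frac{k\,\Lambda\log\Lambda}{\varepsilon}\right).$$

*Proof Sketch.* **Part A: Privacy.** Estimate $\Delta_k^2$ with Laplace noise. Choose $\lambda\approx\Delta_k^2/k+C\Lambda\log\Lambda/(\varepsilon\beta^2)$, so that Theorem 4.3 applies.

**Part B: Accuracy.** This choice gives $\sqrt{km}\le\beta\Delta_k+O(\eta)$. Apply Theorem 4.2 with $\beta=\alpha/128$. ∎

Privacy therefore costs as much squared error as ignoring $O(\Lambda\log\Lambda/\varepsilon)$ cells per latent dimension.

**Theorem 5.2 (Fewer Features for Binary Data).** There is an $(\varepsilon,\delta)$-private algorithm, running in expected polynomial time, with the following guarantee. Suppose that within each column of $A$ all nonzero entries have the same absolute value, as in a scalar multiple of a binary matrix. Then with probability at least $0.9$ it returns $O(k/\alpha)$ features satisfying (F1) with $\eta^2=O(k\Lambda\log\Lambda/\varepsilon)$.

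### 5.2 Near-Optimality of the Additive Error

**Theorem 5.3 (Lower Bound).** Let $p=\lfloor\Lambda/(4\varepsilon)\rfloor$. Suppose that $\delta\le\varepsilon^2/256$, $n\ge kp$ and $d\ge k+s/\delta$. For every $(\varepsilon,\delta)$-private algorithm that selects at most $s$ features, there is a binary matrix with unit rows and $\Delta_k=0$ on which
$$\|A-P_SA\|_F^2\ge kp/2$$
with probability at least $15/16$.

In this regime, the best possible $\eta^2$ lies between $\Omega(k\Lambda/\varepsilon)$ and $O(k\Lambda\log\Lambda/\varepsilon)$.

### 5.3 Preservation of Autoencoder Objectives

An encoder followed by the hidden layers of a decoder assigns to each cell $i$ a random vector $u_i\in\mathbb R^k$. We allow any such assignment with finite second moments, so it may depend on the full profile and on batch labels. With the linear output layer fitted optimally, the squared reconstruction loss is
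$$\mathcal R=\min_M\sum_i\mathbb E\|x_i-M^\top u_i\|^2 .$$
Define $\tilde{\mathcal R}$ in the same way, with the rows of $\tilde A$ as targets.

**Corollary 5.4 (One Panel for All Encoders).** If (F2) holds, there is a number $c$, depending only on $A$, $\tilde A$ and $k$, such that for every assignment $(u_i)$,
$$|\tilde{\mathcal R}+c-\mathcal R|\le16\alpha\mathcal R+12\eta\sqrt{\mathcal R}+2\eta^2 .$$

The KL terms of a VAE are unchanged when only its targets are replaced. Taking $u_i$ to be a cluster indicator gives the $k$-means cost of every partition. The corresponding result of Zhang et al. (2026, Appendix D.3) is not private and needs at least $\operatorname{rank}(A)$ features. Our corollary concerns the reconstruction targets and does not make the later training private.

## 6 Federated Selection without a Trusted Server

**Overview.** Theorem 4.2 needs the clipped scores only up to a constant factor. The server can obtain this accuracy from noisy second moments of a short sketch of each cell.

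A *CountSketch* with $B$ buckets sends each coordinate to an independent uniform bucket with an independent random sign, and sums within each bucket (Charikar et al., 2004). Put $L=\log(nd)$, $\beta=\alpha/256$, and
$$r=\lceil C(k+L)\rceil,\qquad t_{\max}=\lceil\log_2(1000d)\rceil,\qquad B=\lceil2\cdot10^7k(t_{\max}+1)/\theta\rceil,$$
$$\rho=CL^4,\qquad\sigma=\rho\sqrt{2\log(1.25/\delta)}/\varepsilon,\qquad\nu=C\sigma\sqrt{Nr},\qquad m_1=CL\nu .$$

> **Algorithm 2: Federated DP-Sieve**
>
> **Public randomness.** Draw the heights $h_j$ and two $d\times r$ matrices $G,G'$ with independent uniform $\pm r^{-1/2}$ entries. For each $t\le t_{\max}$, draw $\lceil CL\rceil$ CountSketches with $B$ buckets.
>
> **Phase 1: Clients.**
> 1. For each cell $x$, let $\varphi_t(x)_j=\mathbf 1[h_j\ge t]\operatorname{clip}_R(2^{t/2}x_j)$.
> 2. Let $\psi(x)$ concatenate $G'^\top x$, $G^\top x$ and the level-$t$ CountSketches of $\varphi_t(x)$ for all $t\le t_{\max}$. Replace $\psi(x)$ by $0$ if $\|\psi(x)\|^2>\rho$.
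> 3. From the upper triangle of $\sum_x\psi(x)\psi(x)^\top$, send the first $2r$ rows and the diagonal. Add independent $\mathcal N(0,\sigma^2)$ noise to each entry.
>
> **Phase 2: Server.**
> 1. Add the messages. Let $\hat F$ be the positive part of the sum of all but the top $k$ eigenvalues of the noisy Gram matrix of $AG'$. Set $\lambda=2\hat F/k+m_1/\beta^2$.
> 2. Each bucket defines a column $b$ indexed by cells. With $\hat\Gamma_b$ the noisy Gram matrix of $[AG,\ b]$, compute
> $$\hat q(b)=\inf_y\ \|y\|^2+(y,-1)^\top\hat\Gamma_b\,(y,-1)/\lambda .$$
> 3. Run Algorithm 1 up to level $t_{\max}$. Answer yes for $(j,t)$ if a majority of the level-$t$ buckets containing $j$ have $\hat q\ge2\theta$.

**Theorem 6.1 (One-Round Federated Selection).** Each message of Algorithm 2 is $(\varepsilon,\delta)$-private and consists of $\tilde O(k^2/\alpha^2)$ real numbers. For every $A$ as in Section 3.1 and every division of its rows, with probability at least $0.9$ the output is $(k,\alpha,\eta)$-faithful for the pooled matrix, with
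$$|S|=O(k\alpha^{-2}\log n),\qquad\eta^2=\tilde O\big(k^{3/2}\sqrt{N\Lambda}/\varepsilon\big).$$

*Proof Sketch.* Privacy follows from the Gaussian mechanism. In most repetitions, a feature shares its bucket only with features of small total score. Each estimate uses a noise matrix of order $r+1$, whose norm grows as $\sqrt r$. The server's test is therefore valid with high probability, and Theorem 4.2 applies. Appendix D has the full proof. ∎

## 7 Conclusion

For rows of bounded norm, a panel of features can be selected privately with an additive error that is independent of the dimension and nearly optimal. Without a trusted server, one round suffices and the dimension enters only through logarithms. We do not know whether the $\log\Lambda$ factor in Theorem 5.1 or the extra $\sqrt k$ in Theorem 6.1 is necessary, or whether Theorem 5.2 extends to all real matrices.

## A Accuracy Guarantees of Clipped Sampling

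### A.1 Proof of Lemma 4.1

*Part 1.* The minimizer $y$ in the definition of $q(b)$ has $\|y\|\le R$. Hence $Ay$ lies in the cube of vectors with entries in $[-R,R]$. Clipping is the projection onto this cube, so $\|\operatorname{clip}_Rb-Ay\|\le\|b-Ay\|$.

*Part 2.* Suppose there are $p\ge1$ such entries. Let $z$ equal the sign of $b$ on them and $0$ elsewhere. Then $\|A^\top z\|\le p$, and Cauchy–Schwarz gives
$$p^2R^2\le(z^\top b)^2\le q(b)\,z^\top Hz\le3\theta(p^2+\lambda p).$$
So $p\le\beta^2(p+\lambda)/2$, which implies $p\le m$. ∎

We also use the following fact. If a matrix $M$ has at most $m$ nonzero entries in each column, then Cauchy–Schwarz gives $\|M^\top z\|^2\le m\sum_{i,j}z_i^2M_{ij}^2$. Therefore
$$\|M\|^2\le m\max_i\|M_{i,:}\|^2. \tag{2}$$

### A.2 Concentration under Adaptive Stopping

Generate the heights from independent fair bits, so that $h_j\ge t$ exactly when $\xi_{j,1}=\dots=\xi_{j,t}=1$. Put $\tau_j=\infty$ for $j\notin S$, and define
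$$w_j(t)=\prod_{l=1}^{\min(t,\tau_j)}2\xi_{j,l}.$$

**Lemma A.1 (Stopped Halving).** Fix a valid test and deterministic integers $t_j\ge0$. Then $\mathbb E\,w_j(t_j)=1$, and the following hold.

1. Let $v_j\in\mathbb R^p$ be fixed vectors with $\sum_jv_jv_j^\top\preceq I$. Suppose $2^{t_j}\|v_j\|^2\le U$ whenever $t_j\ge1$. For $0<\gamma\le2$,
$$\mathbb P\Big[\Big\|\sum_j(w_j(t_j)-1)v_jv_j^\top\Big\|\ge\gamma\Big]\le2p\,e^{-\gamma^2/(4U)} .$$
2. For fixed matrices $M_j$,
$$\mathbb E\Big\|\sum_j(w_j(t_j)-1)M_j\Big\|_F^2\le\sum_j(2^{t_j}-1)\|M_j\|_F^2 .$$

*Proof.* Let $\xi^*_{j,t}=\xi_{j,t}$ if $\tau_j\ge t$, and let it be a fresh fair bit otherwise. By validity, this choice is determined before the level-$t$ bits are revealed. Hence all the $\xi^*_{j,t}$ are independent and fair, and the variables $w_j^*=\prod_{t=1}^{t_j}2\xi^*_{j,t}$ are independent with mean $1$ and variance $2^{t_j}-1$.

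Averaging $w_j^*$ over the fresh bits gives $w_j(t_j)$. By Jensen's inequality, replacing $(w_j(t_j))_j$ by $(w_j^*)_j$ cannot decrease the expectation of a convex function. This proves Part 2.

For Part 1, let $X_j=(w_j^*-1)v_jv_j^\top$. Then $\|X_j\|\le U$ and $\mathbb EX_j^2\preceq Uv_jv_j^\top$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\log\mathbb Ee^{sX_j}\preceq s^2Uv_jv_j^\top$ for $|s|\le1/U$.

For independent symmetric matrices, Tropp (2012, Lemma 3.4) gives
$$\mathbb E\operatorname{tr}\exp\Big(s\sum_jX_j\Big)\le\operatorname{tr}\exp\Big(\sum_j\log\mathbb Ee^{sX_j}\Big).$$
The right side is at most $pe^{s^2U}$. The trace exponential is convex, so the same bound holds with the weights $w_j(t_j)$. Apply Markov's inequality with $s=\pm\gamma/(2U)$. ∎

### A.3 Proof of Theorem 4.2

**A deterministic reference matrix.** Let $t_j^*$ be the first level with $g_{j,t}>3\theta$. Define a column $\bar a_j$, a set of rows $T_j$ and an integer $t_j$ as follows.

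- If $t_j^*=0$, let $\bar a_j=a_j$, $T_j=\emptyset$ and $t_j=0$.
- If $1\le t_j^*<\infty$, let $t_j=t_j^*$, $\bar a_j=2^{-(t_j-1)/2}b_{j,t_j-1}$ and $T_j=\{i:2^{(t_j-1)/2}|A_{ij}|\ge R\}$.
- If $t_j^*=\infty$, let $\bar a_j=0$, $T_j=\operatorname{supp}(a_j)$ and $t_j=0$.

Lemma 4.1(2) gives $|T_j|\le m$; in the third case, apply it at a large level. Also,
$$2^{t_j}q(\bar a_j)\le6\theta\quad\text{whenever }t_j\ge1. \tag{3}$$

Let $A_T$ keep the entries of $A$ with $i\in T_j$, and let $E=A-\bar A$. Then $|E_{ij}|\le|(A_T)_{ij}|$. Let $V\in\mathbb R^{d\times k}$ hold the top right singular vectors of $A$. Since $|(AVV^\top)_{ij}|\le\|V_{j,:}\|$, the entries of $AVV^\top$ with $i\in T_j$ have squared sum at most $km$. With (2), this gives
$$\|E\|\le\sqrt m,\qquad\|E\|_F\le\|A_T\|_F\le\Delta_k+\sqrt{km}. \tag{4}$$

Let $w_j=2^{\tau_j}$ for $j\in S$ and $w_j=0$ otherwise, and put $W=\operatorname{diag}(w)$. Validity implies $w_j=w_j(t_j)$ whenever $t_j^*<\infty$, and in particular whenever $\bar a_j\ne0$. We pad $\tilde A$ with zero columns outside $S$.

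**Part 1.** If $2^t\ell_j<\theta$, then $g_{j,t}<\theta$ by Lemma 4.1(1). So $j\in S$ requires $2^{h_j}\ell_j\ge\theta$, which has probability at most $\ell_j/\theta$. Hence $\mathbb E|S|\le2k/\theta$, and the size bound fails with probability at most $0.01$.

Fix a row $i$. Let $t_{ij}$ be the first $t\ge0$ with $2^tA_{ij}^2\ge2R^2$, or $0$ if $A_{ij}=0$. Then $\tilde A_{ij}^2\le w_j(t_{ij})A_{ij}^2$. Apply Lemma A.1(1) with scalars $v_j=A_{ij}$, $U=4R^2$ and $\gamma=1$. It shows that $\|\tilde A_{i,:}\|^2\le2$ except with probability $2n^{-16}$.

**Part 2.** Call $\mu$ a *scale* if $\mu=4^{-l}\lambda\ge m$ for an integer $l\ge0$. There are at most $1+4\log_2n$ scales. For a scale $\mu$, put
$$\bar H=\bar A\bar A^\top+\mu I,\qquad v_j=\bar H^{-1/2}\bar a_j .$$
By (4), $H\preceq2\bar A\bar A^\top+(2m+\lambda)I\preceq(3\lambda/\mu)\bar H$. By (3), Lemma A.1(1) therefore applies with $U=3R^2m/\mu$. Taking $\gamma=\frac12\sqrt{m/\mu}$ gives, except with probability $2n^{-4}$,
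$$-\tfrac12\sqrt{m/\mu}\;\bar H\preceq\bar A(W-I)\bar A^\top\preceq\tfrac12\sqrt{m/\mu}\;\bar H. \tag{5}$$
With probability at least $0.99$, (5) holds at every scale and all the row bounds hold.

For a unit vector $z$, let $u=\|\bar A^\top z\|$ and $u'=\|W^{1/2}\bar A^\top z\|$. There are three cases.

- If $u^2\ge\lambda$, the scale $\lambda$ gives $|u'-u|\le\beta u$.
- If $\mu\le u^2<4\mu$ for a scale $\mu$, then $|u'-u|\le\frac12\sqrt{m/\mu}\,(u+\mu/u)\le\frac32\sqrt m$.
- If $u^2$ is below the smallest scale $\mu$, then $\mu<4m$ and $|u'-u|^2\le|u'^2-u^2|\le\sqrt{m\mu}\le2m$.

In every case, $|u'-u|\le\beta u+\frac32\sqrt m$.

Column $j$ of $\tilde A-\bar AW^{1/2}$ is supported on $T_j$. Its entries are bounded in absolute value by those of $\tilde a_j$, because $\sqrt{w_j}\,\bar a_j$ is obtained from $\sqrt{w_j}\,a_j$ by clipping at least as hard. So (2) gives $\|\tilde A-\bar AW^{1/2}\|\le\sqrt{2m}$. Using also $\|E\|\le\sqrt m$, the total error is at most
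$$\sqrt{2m}+\beta\big(\|A^\top z\|+\sqrt m\big)+\tfrac32\sqrt m+\sqrt m\le\beta\|A^\top z\|+5\sqrt m .$$

**Part 3.** Let $\mu_0=\max\big(m,\Delta_k\sqrt{m/k}\big)$, which is at most $\lambda$. Choose a scale $\mu\in[\mu_0,4\mu_0)$ and define
$$\Phi=\bar A^\top\bar H^{-1/2},\qquad Z=\bar H^{1/2}(\bar AW\bar A^\top+\mu I)^{-1}\bar AV .$$
We have $\|\Phi\|\le1$. By (5), $\bar AW\bar A^\top+\mu I\succeq\bar H/2$, so $\|Z\|\le2$ and $\|Z\|_F\le2\sqrt k$.

The columns of $AW\Phi Z$ lie in the span of the selected original columns. Since $\bar AW\Phi Z=\bar AV-\mu\bar H^{-1/2}Z$,
$$AV-AW\Phi Z=EV+\mu\bar H^{-1/2}Z-E\Phi Z-E(W-I)\Phi Z .$$
The Frobenius norms of the first three terms sum to at most $5\sqrt{k\mu}$.

For the last term, write $E(W-I)\Phi=\sum_j(w_j(t_j)-1)E_{:,j}v_j^\top$. By Lemma A.1(2), its expected squared Frobenius norm is at most $3R^2(m/\mu)\|E\|_F^2$. As $3R^2\le0.01$, with probability at least $0.99$ its norm is at most $\sqrt{m/\mu}\,\|E\|_F$. By (4),
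$$\|(I-P_S)AV\|_F\le7\sqrt{k\mu}+2\Delta_k\sqrt{m/\mu}\le16\sqrt{k\mu_0}.$$
Therefore
$$\|A-P_SA\|_F^2\le\Delta_k^2+\|(I-P_S)AV\|_F^2\le\Delta_k^2+256k\mu_0\le\big(\Delta_k+128\sqrt{km}\big)^2. \tag{6}$$

**Part 4.** Fatou's lemma gives $\mathbb Ew_j\le1$. The entries of $AW^{1/2}-\tilde A$ are bounded in absolute value by those of $A_TW^{1/2}$. Comparing $\tilde A$ with $AVV^\top W^{1/2}$, which has rank at most $k$, gives
$$\mathbb E\,\Delta_k(\tilde A)^2\le2\Delta_k^2+2\|A_T\|_F^2\le6.5k\lambda .$$
By Markov's inequality, the claim fails with probability at most $0.01$. The four failure probabilities sum to at most $0.04$. ∎

## B Privacy Analysis of DP-Sieve

### B.1 The Noise Distribution

**Lemma B.1 (Rényi Bound).** Let $f(y)\propto e^{-\cosh y}$ be a probability density. If $\omega>1$ and $|\zeta|\le1/(2\omega)$, then
$$\int f(y)^\omega f(y-\zeta)^{1-\omega}\,dy\le e^{C\omega^2\zeta^2}.$$
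Moreover, $\mathbb P[|Y|\ge\kappa]\le\delta^4$ for $Y\sim f$.

*Proof.* Both numbers $\omega-(\omega-1)e^{\pm\zeta}$ are positive. Hence
$$\omega\cosh y-(\omega-1)\cosh(y-\zeta)=c\cosh(y-y_0)$$
for some $y_0$ and $c>0$, where $c^2$ is their product:
$$c^2=1-2\omega(\omega-1)(\cosh\zeta-1)\ge1-2\omega^2\zeta^2\ge\tfrac12 .$$
Let $I(c)=\int e^{-c\cosh y}dy$. The integral in the lemma equals $I(c)/I(1)$. Since $\log I$ is Lipschitz on $[1/2,1]$ and $0\le1-c\le2\omega^2\zeta^2$, the first claim follows.

For the second claim, use $I(1)>0.8$ and $\kappa>2$:
$$\mathbb P[|Y|\ge\kappa]\le\frac{2e^{-\cosh\kappa}}{I(1)\sinh\kappa}\le\exp(-e^\kappa/2)=\delta^4 .\qquad∎$$

### B.2 Proof of Theorem 4.3

Let $A'$ be $A$ with a row $x$ appended, and use primes for its scores. Let $\bar g$ denote $g$ clamped to $[\theta,3\theta]$. Put
$$\zeta_{j,t}=\kappa(\bar g'_{j,t}-\bar g_{j,t})/\theta,\qquad\zeta_0=24\kappa/m .$$

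**Step 1: The influence of one cell.** Let $z=H^{-1}Ax$. Then
$$z^\top Hz=\|A^\top z\|^2+\lambda\|z\|^2=x^\top A^\top H^{-1}Ax\le\|x\|^2\le1 .$$
The Schur complement of $H$ in $H'$ is therefore at least $\lambda$. Block inversion gives
$$0\le g'_{j,t}-g_{j,t}\le\big(\operatorname{clip}_R(2^{t/2}x_j)-z^\top b_{j,t}\big)^2/\lambda. \tag{7}$$

If $g_{j,t}\ge3\theta$, then $\zeta_{j,t}=0$. Otherwise we bound (7) in two ways.

First, $|z^\top b_{j,t}|\le\sqrt{g_{j,t}}\le R$. So the right side of (7) is at most $4R^2/\lambda$.

Second, by Lemma 4.1(2), the vector $2^{-t/2}b_{j,t}$ differs from $a_j$ in at most $m$ rows, and by at most $|A_{ij}|$ in row $i$. So the right side of (7) is at most $(4R^2/\lambda)\,2^tr_j$, where
$$r_j=\frac3{4R^2}\Big(x_j^2+(z^\top a_j)^2+m\sum_iz_i^2A_{ij}^2\Big).$$

Since $m\le\lambda$, we conclude that
$$0\le\zeta_{j,t}\le\zeta_0\min(1,2^tr_j),\qquad\sum_jr_j\le\frac{3}{2R^2}\le384\Lambda. \tag{8}$$

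**Step 2: Few affected tests are run.** Let $u_t=\min(1,2^tr_j)$ and $X_j(t)=\sum_{l\le t}u_l^2$. Telescoping gives
$$\mathbb E\,e^{X_j(h_j)/2}-1\le\tfrac12\sum_{t\ge0}2^{-t}u_t^2\,e^{X_j(t)/2}.$$
Assume $r_j>0$, and let $t_0$ be the first level with $2^tr_j\ge1$. For $t<t_0$ we have $X_j(t)\le4/3$, so these levels contribute at most $e^{2/3}r_j\le2r_j$. The remaining levels contribute at most
$$\tfrac12r_j\,e^{7/6}\sum_{l\ge0}(\sqrt e/2)^l\le10r_j .$$
Thus $\mathbb Ee^{X_j(h_j)/2}\le e^{12r_j}$, which also holds when $r_j=0$. The heights are independent, so (8) and Markov's inequality give, except with probability $\delta^2$,
$$\sum_j\sum_{t\le h_j}\zeta_{j,t}^2\le10^4\Lambda\,\zeta_0^2. \tag{9}$$

**Step 3: Comparing the outputs.** Fix heights that satisfy (9). The panel is a function of the answers at all pairs $(j,t)$ with $t\le h_j$. Let $\mathcal J$ consist of those pairs with $g'_{j,t}\ge\theta$. Outside $\mathcal J$, the answer is no for both datasets.

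On $\mathcal J$, consider the noisy values $\kappa\bar g_{j,t}/\theta+Y_{j,t}$. Thresholding them at $2\kappa$ reproduces the answers, unless some $|Y_{j,t}|\ge\kappa$. This exception has probability at most $|\mathcal J|\delta^4$.

The two laws of the noisy values differ by the shift $(\zeta_{j,t})$. Take $\omega=4\Lambda/\varepsilon$. The assumption on $m$ makes $\omega\zeta_0$ as small an absolute constant as we wish. By Lemma B.1 and Markov's inequality, the log-likelihood ratio, taken in either direction, exceeds $\varepsilon$ with probability at most
$$\exp\big(-(\omega-1)\varepsilon+10^4C\Lambda\,\omega^2\zeta_0^2\big)\le\delta^2 .$$
For these heights, the two output laws therefore satisfy the privacy inequality with additive term $\delta^2+(1+e^\varepsilon)|\mathcal J|\delta^4$.

Finally, $g'_{j,t}\le2^t\|a_j'\|^2/\lambda$. Summing $2^{-t}$ over the levels at which this bound reaches $\theta$ gives
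$$\mathbb E|\mathcal J|\le\sum_j\frac{2\|a'_j\|^2}{\lambda\theta}\le n\le\frac1\delta,$$
because $\lambda\theta=mR^2/6\ge2$. Averaging over the heights, the additive term is at most $2\delta^2+4\delta^3\le\delta$. ∎

## C Proofs of the End-to-End Guarantees

Let $m_0=C\Lambda\log\Lambda/\varepsilon$, with $C$ large enough that Theorem 4.3 gives $(\varepsilon/3,\delta)$-privacy whenever $m\ge m_0$.

The quantity $\Delta_k^2$ is a minimum, over subspaces, of a sum in which each row contributes a number in $[0,1]$. It therefore has sensitivity $1$, and
$$\hat F=\max\big(0,\ \Delta_k^2+\operatorname{Lap}(3/\varepsilon)\big)$$
is $(\varepsilon/3,0)$-private. With probability at least $0.99$, $|\hat F-\Delta_k^2|\le m_0$. The accuracy arguments below condition on such a value of $\hat F$.

### C.1 Proof of Theorem 5.1

Run Algorithm 1 with test (1), $\beta=\alpha/128$ and $\lambda=\hat F/k+m_0/\beta^2$. We always have $m\ge m_0$, so privacy follows by composition.

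Also $\lambda\ge\Delta_k^2/k$ and $km\le\beta^2\Delta_k^2+2km_0$. Hence
$$128\sqrt{km}\le\alpha\Delta_k+128\sqrt{2km_0}.$$
Parts 1 to 3 of Theorem 4.2 give the size bound, (F2) and (F1), with $\eta=128\sqrt{2km_0}$. The expected number of tests is at most $2d$, and each takes polynomial time. ∎

### C.2 Proof of Theorem 5.2

Run Algorithm 1 with test (1) and
$$\lambda=\hat F/k+4m_0,\qquad\beta=\max\big(\alpha/40000,\ \sqrt{m_0/\lambda}\big).$$
Then $\beta\le1/2$ and $m\ge m_0$. Replace by zero any row of $\tilde A$ with squared norm above $2$. Let $\mu=\beta\lambda$ and $\gamma=6/\varepsilon$, and let $\hat A$ be $\tilde A$ stacked on $\sqrt\gamma\,I_{|S|}$. Output $S'\subseteq S$ with probability proportional to
$$\det\big(\hat A_{S'}^\top\hat A_{S'}/\mu\big).$$
This is a determinantal point process, which can be sampled in polynomial time. See Fitzsimons et al. (2024) for earlier work on the privacy of such processes.

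**Privacy.** Adding a row multiplies each determinant by a factor in $[1,1+2/\gamma]$. The last step is therefore $(\varepsilon/3,0)$-private, and composition applies.

**Size.** We have $\Delta_k^2/k\le\lambda\le n+5m_0$, so $\beta\ge(n+5)^{-1/2}$ and Theorem 4.2 applies. Condition on its conclusions. No row is then zeroed, and $\gamma|S|=O(km_0/\beta^2)=O(k\lambda)$. Hence
$$\mathbb E|S'|=\operatorname{tr}\big[\hat A^\top\hat A(\hat A^\top\hat A+\mu I)^{-1}\big]\le k+\frac{\Delta_k(\tilde A)^2+\gamma|S|}{\mu}=O(k/\beta)=O(k/\alpha).$$

**Error.** For every vector $u$,
$$\mathbb E\operatorname{dist}(u,\operatorname{span}\hat A_{S'})^2=\mu\,u^\top(\hat A\hat A^\top+\mu I)^{-1}u=\min_y\ \mu\|y\|^2+\|u-\hat Ay\|^2 .$$
This identity is known (Dereziński et al., 2020). To check it, append $u$ to $\hat A$ and expand the normalizing determinant in two ways: as a sum of principal minors, and by the matrix determinant lemma.

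Take $u=(Av,0)$ for a unit vector $v$, and let $\mu'=\mu+\gamma$, so that $m\le\mu'\le2\mu$. The minimum above equals
$$\mu'\,v^\top A^\top(\tilde A\tilde A^\top+\mu'I)^{-1}Av .$$
Theorem 4.2(2) gives $AA^\top\preceq8\tilde A\tilde A^\top+200mI$, so this is at most $400\mu$.

By the assumption on $A$, each $\tilde a_j$ is a scalar multiple of $a_j$. Dropping the lower block therefore gives $\mathbb E\|(I-P_{S'})Av\|^2\le400\mu$. Sum over the columns of $V$, and apply Markov's inequality and the first inequality in (6). With probability at least $0.99$,
$$\|A-P_{S'}A\|_F^2\le\Delta_k^2+40000\,k\beta\lambda\le(1+\alpha)\Delta_k^2+O\big(\Delta_k\sqrt{km_0}+km_0\big),$$
where we used $k\lambda\le\Delta_k^2+5km_0$. This implies (F1). Including Markov's inequality for $|S'|$, the total failure probability is at most $0.07$. ∎

### C.3 Proof of Theorem 5.3

Choose distinct $j_1,\dots,j_k\in[d]$ uniformly at random. Let $A$ contain $p$ copies of each basis vector $e_{j_l}$.

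After the copies of $e_{j_l}$ are removed, $j_l$ is uniform over $d-k+1$ values given the remaining data. It is then selected with probability at most $s/(d-k+1)\le\delta$. Group privacy over these $p$ rows gives
$$\mathbb P[j_l\in S]\le e^{p\varepsilon}(\delta+\delta/\varepsilon)\le2\delta^{3/4}/\varepsilon\le1/32 .$$
By Markov's inequality, at least $k/2$ of the planted features are missed with probability at least $15/16$. The same holds for some fixed choice of the indices. The nonzero columns are orthogonal, so each missed feature contributes $p$ to the squared error. ∎

### C.4 Proof of Corollary 5.4

We follow the projection-cost approach of Cohen et al. (2015). Let $D=\tilde A\tilde A^\top-AA^\top$. Let $P_*$ project onto the top $k$ left singular directions of $A$, and put $c=-\operatorname{tr}((I-P_*)D)$.

Take a projection $P$ of rank at most $k$, and let $x=\|(I-P)A\|_F\ge\Delta_k$. Let $P_+$ project onto the sum of the ranges of $P$ and $P_*$. Then
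$$\|(I-P)\tilde A\|_F^2+c-x^2=\operatorname{tr}((P_+-P)D)-\operatorname{tr}((P_+-P_*)D).$$
Each of $P_+-P$ and $P_+-P_*$ is a projection $\Pi$ of rank at most $k$ with $\|\Pi A\|_F\le x$. Apply (F2) to an orthonormal basis of its range. Minkowski's inequality gives
$$\big|\|\Pi\tilde A\|_F-\|\Pi A\|_F\big|\le2\alpha x+\eta .$$
So each trace is at most $(2\alpha x+\eta)(4x+\eta)$ in absolute value, and together they are at most $16\alpha x^2+12\eta x+2\eta^2$.

Now let $\bar U$ have rows $\mathbb Eu_i$, and let $\Gamma=\sum_i\mathbb Eu_iu_i^\top\succeq\bar U^\top\bar U$. Least squares gives
$$\mathcal R=\operatorname{tr}((I-Q)AA^\top),\qquad\tilde{\mathcal R}=\operatorname{tr}((I-Q)\tilde A\tilde A^\top),\qquad Q=\bar U\Gamma^\dagger\bar U^\top .$$
We have $0\preceq Q\preceq I$ and $\operatorname{rank}Q\le k$. So $Q$ is a convex combination of projections of rank at most $k$. Average the bound over these projections and use the concavity of the square root. ∎

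## D Proof of Theorem 6.1: One-Round Federated Selection

We use two known facts about a $d\times r$ matrix $G$ with independent uniform $\pm r^{-1/2}$ entries, where $r\ge Ck$. Each holds with probability at least $0.999$.

- **(G1)** For a fixed matrix $M$ with $\|M\|\le1$ and $\|M\|_F^2\le2k$, we have $\|MGG^\top M^\top-MM^\top\|\le0.01$ (Cohen et al., 2016).
- **(G2)** For a fixed matrix $A$, we have $\Delta_k^2/2\le\Delta_k(AG)^2\le2\Delta_k^2$ (Cohen et al., 2015).

**Privacy and communication.** One cell changes the noiseless message by at most $\|\psi(x)\|^2\le\rho$ in Euclidean norm. The Gaussian mechanism gives privacy. The vector $\psi(x)$ has $\tilde O(k/\alpha^2)$ coordinates and $r=\tilde O(k)$, which gives the message size. The logarithm of the number of coordinates is $O(L)$.

For accuracy, we analyze an ideal protocol in which no cell is zeroed and every answer that would violate the thresholds $\theta$ and $3\theta$ is corrected. Above level $t_{\max}$, it answers yes exactly when $g_{j,t}>3\theta$. Its value of $\lambda$ is independent of the heights, and its test is valid. We show that it coincides with Algorithm 2 except on seven events, each of probability at most $0.001$.

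**Step 1: Nothing is truncated.** A union bound shows that all heights are at most $t_{\max}$, except with probability $0.001$.

Each $\|\varphi_t(x)\|^2$ is a sum of independent terms in $[0,1]$ with total mean at most $1$. By Chernoff's inequality and a union bound, all these sums are $O(L)$. Given the heights and the bucket assignments, each coordinate of $\psi(x)$ is a sum with independent random signs. By Hoeffding's inequality and a union bound, each squared coordinate is at most $O(L)$ times its conditional variance. For each cell these variances sum to $O(L^3)$. So $\|\psi(x)\|^2\le\rho$ for every cell, except with probability $0.001$.

**Step 2: The ridge parameter.** Each Gram matrix used by the server has order at most $r+1$. Its noise is symmetric, with independent $\mathcal N(0,N\sigma^2)$ entries on and above the diagonal. The norm of such a matrix exceeds $C\sigma\sqrt N(\sqrt r+u)$ with probability at most $e^{-u^2}$. So all these norms are at most $\nu$, except with probability $0.001$.

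By (G2) for $G'$ and Weyl's inequality,
$$\Delta_k^2/2-r\nu\le\hat F\le2\Delta_k^2+r\nu .$$
With a large enough constant in $m_1$, it follows that
$$\lambda\ge\Delta_k^2/k,\qquad km\le4\beta^2\Delta_k^2+2km_1,\qquad\nu/\lambda\le\theta/1000. \tag{10}$$
Condition on $G'$ and the noise. This fixes $\lambda$ and leaves the joint law of the heights, $G$ and the CountSketches unchanged.

**Step 3: The bucket scores.** Apply (G1) to $M=H^{-1/2}A$, whose squared Frobenius norm is $\sum_j\ell_j\le2k$. It shows that
$$q_G(b)=b^\top(AGG^\top A^\top+\lambda I)^{-1}b$$
lies in $[q(b)/1.01,\ q(b)/0.99]$ for every $b$.

Without noise, $\hat q(b)$ would equal $q_G(b)$. The noise changes the objective at $y$ by at most $(\nu/\lambda)(1+\|y\|^2)$. So every bucket satisfies
$$|\hat q(b)-q(b)|\le0.02\,q(b)+0.001\,\theta. \tag{11}$$

**Step 4: Collisions.** The sum $\sum_{j:h_j\ge t}2^t\ell_j$ has mean at most $2k$. Except with probability $0.001$, it is at most $2000k(t_{\max}+1)$ at every level $t\le t_{\max}$. Fix such heights.

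Consider a pair $(j,t)$ with $t\le h_j$ and one level-$t$ CountSketch. The bucket of $j$ has column $\pm b_{j,t}+e$, where $e$ is the signed sum of the other columns in the bucket. By the choice of $B$, their total $\sum_{j'}2^t\ell_{j'}$ has mean at most $\theta/10^4$. It is therefore at most $\theta/1000$ with probability at least $0.9$.

In that case, Lemma 4.1(1) applies to each of these columns. Averaging over the signs gives $\mathbb E\,q(e)=\sum_{j'}g_{j',t}\le\theta/1000$. Overall, $q(e)\le\theta/100$ with probability at least $0.8$.

When this holds, (11) and the triangle inequality for the norm $\sqrt q$ give
$$g_{j,t}<\theta\ \Longrightarrow\ \hat q<1.3\,\theta,\qquad g_{j,t}>3\theta\ \Longrightarrow\ \hat q>2.5\,\theta .$$
The repetitions are independent. By Hoeffding's inequality and a union bound over $(j,t)$, no majority vote needs correction, except with probability $0.001$.

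**Step 5: Conclusion.** Apply Theorem 4.2 to the ideal protocol. By (10),
$$128\sqrt{km}\le\alpha\Delta_k+128\sqrt{2km_1}.$$
The panel has the stated size and is $(k,\alpha,\eta)$-faithful with $\eta^2=O(km_1)=\tilde O(k^{3/2}\sqrt{N\Lambda}/\varepsilon)$. The total failure probability is at most $0.04+0.007<0.1$. ∎
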